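# RNNs with Symmetric Weights: Contraction Without Matrix Square Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable assemblies of recurrent neural networks (RNNs) can be built from modules that each contract in a known metric. Kozachkov, Ennis and Slotine proved that a module is contracting whenever its weight matrix $W$ is symmetric and $gW\prec I$, where $g$ bounds the slope of the activation. Their proof, like the later proofs we know of, obtains the metric by solving a quadratic matrix equation. We show that this step is unnecessary. The matrix $2bI-gW$, for a suitable scalar $b$, supplies the metric, and verifying it takes one application of $4rs\le(r+s)^2$. The argument covers singular weights, ReLU activations and both standard forms of the RNN, and it recovers the best known rates. We also give a short proof of the companion counterexample for antisymmetric weights.

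## 1 Introduction

A large recurrent system is easier to understand when its stability follows from that of its parts. Kozachkov et al. (2022) developed this idea for "RNNs of RNNs": each module is certified to be contracting in some metric, and the modules are joined by feedback that is skew-symmetric in those metrics. The joining step is a short corollary of known results. The mathematical work lies in finding a metric for each module.

That paper gives several sufficient conditions and does not single one out. We take its Theorem 2, on symmetric weights, as the main theorem:

> For a symmetric $W$ with $gW\prec I$ and an activation with $0<\phi'\le g$, the network $\tau\dot x=-x+W\phi(x)+u(t)$ is contracting.

It is the only one of these conditions whose proof goes beyond a short direct estimate, and later work has returned to it repeatedly. The hypothesis places no lower bound on the eigenvalues of $W$, so a bound on the norm of $W$ cannot prove it.

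### 1.1 Contraction Analysis

Write $\|e\|_M^2=e^TMe$. A system $\dot x=f(x,t)$ is *contracting* with rate $\lambda>0$ in the constant metric $M=M^T\succ0$ if

$$(x-x')^TM\,[f(x,t)-f(x',t)]\le-\lambda\|x-x'\|_M^2\qquad\text{for all }x,x',t. \tag{1}$$

The $M$-distance between any two solutions then decays at least as fast as $e^{-\lambda t}$. Wherever $f$ has a Jacobian $J$, letting $x'\to x$ gives $MJ+J^TM\preceq-2\lambda M$. This is the condition of Lohmiller and Slotine (1998) used by Kozachkov et al.

We know of three proofs of the theorem above. Kozachkov et al. (2022) pass to the firing-rate form of the network, embed the contraction condition in a $2n\times2n$ block matrix, and take a Schur complement, which requires $\phi'>0$. They then solve $W=R-\gamma^2R^2$ for $R$, using an eigendecomposition and a matrix square root. Centorrino et al. (2023) refine this construction to obtain sharp rates, and remove the assumption $\phi'>0$ by a limiting argument. They treat singular $W$ separately, by splitting off its kernel. The shortest of the three is due to Gokhale et al. (2026, Theorems 5 and 7 and Proposition 10). They derive a general matrix inequality from incremental multipliers, take its Schur complement, and insert the same square-root solution, quoted from Centorrino et al. A duality argument connects the two forms of the network.

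This paper makes the following contributions:

- A self-contained proof of the symmetric weights theorem that uses no block matrix, Schur complement, matrix equation, square root or limit. Singular weights need no separate treatment.
- An explicit metric, from which Theorem 3 of Kozachkov et al. and a parameterization of stable assemblies follow at once.
- A proof of their antisymmetric counterexample (their Theorem 7) from two test vectors, with the exact threshold.

## 2 Network Model

We consider the voltage and firing-rate forms of an RNN with $n$ neurons:

$$\tau\dot x=-x+W\phi(x)+u(t), \tag{2}$$

$$\tau\dot y=-y+\phi(Wy+u(t)). \tag{3}$$

Here $\tau>0$ and $u$ is an arbitrary continuous input. The activation acts coordinatewise and may differ from neuron to neuron. We assume only that, for some $g>0$,

$$0\le\frac{\phi_i(r)-\phi_i(s)}{r-s}\le g\qquad\text{for all }r\ne s.$$

Corners and flat pieces are allowed. For any $z,z'\in\mathbb R^n$ we can therefore write

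$$\phi(z)-\phi(z')=gD(z-z'),\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad 0\le d_i\le1, \tag{4}$$

where $D$ depends on $z$ and $z'$.

A network of networks consists of $p$ modules of the form (2), coupled linearly through a block matrix $L=(L_{ij})$:

$$\tau\dot x_i=-x_i+W_i\phi(x_i)+\sum_{j=1}^pL_{ij}x_j+u_i(t),\qquad i=1,\dots,p. \tag{5}$$

## 3 Shifting the Weights Gives a Contraction Metric

We state the results here and prove them in Appendix A.

**Theorem 1 (Symmetric Weights).** *Let $W=W^T$ and $gW\prec I$. Choose $b\in(0,1)$ with $gW\preceq bI$. If $W\prec0$, the choice $b=0$ is also allowed. Put*

$$P=2bI-gW.$$

*Then (2) is contracting in metric $P^{-1}$ and (3) is contracting in metric $P$, both with rate $(1-b)/\tau$.*

A suitable $b$ always exists, so this contains Theorem 2 of Kozachkov et al., without the assumption $\phi'>0$. The idea is that the nonlinearity enters (1) only through products of coordinates of $gWv$ and $Pv$, for some vector $v$. A product of two numbers is at most a quarter of the square of their sum. We have chosen $P$ so that the sum is just $2bv$.

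The simplification costs nothing in the rate. Let $\alpha$ be the largest eigenvalue of $gW$. If $0<\alpha<1$, taking $b=\alpha$ gives the rate $(1-\alpha)/\tau$, and the linear activation $\phi(s)=gs$ shows that no larger rate is possible. If $\alpha<0$, taking $b=0$ gives $1/\tau$, which is exact for $\phi=0$. If $\alpha=0$, we obtain every rate below $1/\tau$. These are the rates found by Centorrino et al. (2023).

The case $b=0$ also contains Theorem 3 of Kozachkov et al.

**Corollary 1 (Diagonally Scaled Weights).** *Let $W=-P_1QP_2$, with $P_1,P_2$ positive diagonal and $Q=Q^T\succ0$. Then (2) is contracting in metric $(P_1QP_1)^{-1}$.*

Their feedback rule takes a simple form in our metric.

**Corollary 2 (Network of Networks).** *Suppose each $W_i$ satisfies the hypotheses of Theorem 1 with constant $b_i$, and let $\tilde P=\operatorname{BlockDiag}(2b_iI-gW_i)$. If $L=\tilde PK$ with $K+K^T\preceq0$, then (5) is contracting in metric $\tilde P^{-1}$ with rate $(1-\max_ib_i)/\tau$.*

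For example, fix $b\in(0,1)$ and set

$$gW_i=bI-E_i^TE_i,\qquad L_{ij}=(bI+E_i^TE_i)(B_{ij}-B_{ji}^T).$$

The assembly is then contracting for all matrices $E_i$ and $B_{ij}$ of compatible sizes. Its weights are polynomials in these free parameters.

### 3.1 Why Is No Square Root Needed?

Write $A=gW$. The proof of Theorem 1 works for any $P=P^T\succ0$ satisfying

$$(A+P)^2\preceq4bP. \tag{6}$$

This sufficient condition is known. It is inequality (25) of Gokhale et al. (2026) with the identity as multiplier. The passage from $P$ to $P^{-1}$ between the two models is also in their Theorem 7(iii).

For $b>0$, all three earlier proofs solve (6) with *equality*. Up to a scalar factor, their metric for (3) is

$$2bI-A+2\sqrt b\,(bI-A)^{1/2}.$$

Our observation is that the last term can be deleted. Then $A+P$ is a multiple of the identity, and (6) becomes $4b^2I\preceq4b(2bI-A)$. This is the hypothesis $A\preceq bI$ itself.

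The resulting matrix has a precedent in optimization. For a linear variational inequality with positive semidefinite matrix $N$, He (1994) uses the weight $I+N^T$ to compare the projection residual with the displacement from a solution. For symmetric $N$, this concerns (3) with $W=I-N$, a constant input and a projection as the activation. The weight is then $2I-W$, our $P$ at $b=g=1$. Our estimate can be read as a version of that inequality between two arbitrary trajectories, with $b$ tuned to give the sharp rate.

### 3.2 What Happens Without Symmetry?

Theorem 7 of Kozachkov et al. shows that a bound on the symmetric part of $W$ does not guarantee a constant metric. Their proof is a long case analysis on the entries of $M$. Gokhale et al. (2026, Proposition 9) give a short determinant argument for one such matrix. The whole family can be settled without writing down any entry of $M$.

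**Theorem 2 (Antisymmetric Weights).** *Let*

$$W=\begin{bmatrix}0&-c\\c&0\end{bmatrix},\qquad c>0.$$

*Suppose both neurons have the same activation, whose difference quotients have infimum $\ell\ge0$ and supremum $g$. Then (2) is contracting in some constant metric if and only if $c(g-\ell)<2$.*

For $g=1$, this includes both counterexamples of Kozachkov et al.: $c\ge2$ with $\ell=0$, and $c=4$ with $\ell\le1/2$. The proof exhibits two matrices in the closed convex hull of the Jacobians whose product has a negative eigenvalue. This is a familiar obstruction to common quadratic Lyapunov functions (Shorten and Narendra, 2003), and we verify it directly.

## 4 Discussion

The effort in earlier proofs of the symmetric weights theorem went into deriving a quadratic matrix inequality and solving it with equality. Choosing $P$ so that $gW+P$ is a multiple of the identity reduces both steps to one line. It also makes the certificate easy to use in an assembly, since the coupling in Corollary 2 requires no inversion or diagonalization.

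The contraction criterion, its sharp rates and the feedback rule are due to the authors cited above. Our contribution is the choice of metric in this setting and the shorter proofs. We have not revisited Theorems 1, 4, 5 and 6 of Kozachkov et al., which concern other hypotheses. Theorem 2 above concerns constant metrics only.

## Appendix A: Proofs for Main Results

No cited result is used in these proofs. In each one, $\Delta f$ denotes the difference of vector fields appearing in (1).

### A.1 Proof of Theorem 1

**Theorem 1.** *Let $W=W^T$ and $gW\preceq bI$, where either $0<b<1$, or $b=0$ and $W\prec0$. Put $P=2bI-gW$. Then (2) is contracting in metric $P^{-1}$ and (3) in metric $P$, both with rate $(1-b)/\tau$.*

*Proof.* Write $A=gW$. By hypothesis $P\succeq bI$ and $P\succ0$. For real $r,s$ and $d\in[0,1]$ we have $drs\le d(r+s)^2/4\le(r+s)^2/4$. Summing over coordinates gives, for every vector $v$ and every $D$ as in (4),

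$$(Av)^TD(Pv)\;\le\;\tfrac14\|Av+Pv\|^2\;=\;b^2\|v\|^2\;\le\;b\,v^TPv. \tag{7}$$

For (2), write $x-x'=Pv$. By (4), $\tau\Delta f=-Pv+ADPv$. Since $A$ and $P$ are symmetric,

$$\tau(x-x')^TP^{-1}\Delta f=-v^TPv+(Av)^TD(Pv)\le-(1-b)\,v^TPv=-(1-b)\|x-x'\|_{P^{-1}}^2.$$

For (3), write $y-y'=v$. By (4), $\tau\Delta f=-v+DAv$, so

$$\tau v^TP\Delta f=-v^TPv+(Av)^TD(Pv)\le-(1-b)\|v\|_P^2.\qquad\blacksquare$$

### A.2 Proof of Corollary 1

*Proof.* We have $W\phi=\hat W\hat\phi$, where $\hat W=-P_1QP_1$ and $\hat\phi=P_1^{-1}P_2\phi$. The matrix $\hat W$ is symmetric and negative definite. The activation $\hat\phi$ acts coordinatewise, with difference quotients in $[0,\hat g]$ for some $\hat g>0$. Theorem 1 with $b=0$ gives the metric $(\hat gP_1QP_1)^{-1}$, and the positive factor $\hat g$ does not affect (1). $\blacksquare$

### A.3 Proof of Corollary 2

This is the feedback argument of Kozachkov et al. (2022), applied to our metric.

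*Proof.* Let $e$ be the difference of two stacked states. Applying Theorem 1 to each module and summing gives

$$\tau e^T\tilde P^{-1}\Delta f\le-(1-\max_ib_i)\|e\|_{\tilde P^{-1}}^2+e^T\tilde P^{-1}Le.$$

The last term equals $e^TKe$, which is nonpositive. $\blacksquare$

### A.4 Proof of Theorem 2

**Theorem 2.** *For $W=\begin{bmatrix}0&-c\\c&0\end{bmatrix}$ with $c>0$, and a common activation whose difference quotients have infimum $\ell\ge0$ and supremum $g$, the network (2) is contracting in some constant metric if and only if $c(g-\ell)<2$.*

*Proof.* For $s_1,s_2\in[\ell,g]$, put

$$J(s_1,s_2)=-I+W\operatorname{diag}(s_1,s_2)=\begin{bmatrix}-1&-cs_2\\cs_1&-1\end{bmatrix}.$$

With $e=x-x'$, we have $\tau\Delta f=J(s_1,s_2)e$ for some such $s_1,s_2$, and

$$e^TJ(s_1,s_2)e=-\|e\|^2+c(s_1-s_2)e_1e_2\le-\Big(1-\frac{c(g-\ell)}2\Big)\|e\|^2.$$

So the identity metric works when $c(g-\ell)<2$.

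Now let $c(g-\ell)\ge2$, and suppose (1) holds for some $M$ and $\lambda>0$. Letting $x'\to x$ gives

$$e^TMJ(s_1,s_2)e\le-\tau\lambda\|e\|_M^2\qquad\text{for all }e, \tag{8}$$

whenever $s_1$ and $s_2$ are values of $\phi'$. A Lipschitz function is the integral of its derivative, so these values have infimum $\ell$ and supremum $g$. The left side of (8) is affine in $(s_1,s_2)$. By continuity and convexity, (8) therefore holds on all of $[\ell,g]^2$.

Take $h=\ell+2/c\le g$, $\kappa=1+c\ell$, $v=(1,1)^T$ and $w=(-1,1)^T$. Then

$$J(h,\ell)\,v=\kappa w,\qquad J(\ell,h)\,w=-\kappa v.$$

By (8), the first identity gives $v^TMw<0$ and the second gives $w^TMv>0$. This contradicts $M=M^T$. $\blacksquare$
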